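# Generator Bounds for Intersections of Integer Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider intersections of integer cones generated by vectors in $\{0,\dots,\Delta\}^d$. Jansen, Klein and Reuter bound their generators by $3^{O((d\Delta)^d)}$ and derive from this a bound for two-stage stochastic integer programs. We determine how far the bound on generators can be improved, for fixed $d$ and $\Delta\to\infty$.

Suppose that the holes of each cone lie in finitely many affine subspaces of dimension $k\ge1$. The cones need not be full-dimensional. Then the largest possible generator has norm $\exp((D_k+o(1))\Delta^k)$, where $D_k$ is the largest determinant of a $k\times k$ matrix with entries 0 and 1. The largest possible number of generators is $\exp((kD_k+o(1))\Delta^k)$ for $k<d$, and $\exp(\Theta(\Delta^d))$ for $k=d\ge2$.

The original proof uses two properties of regular integer cones. For arbitrary intersections both hold up to polynomial factors, and we construct examples with matching exponents. An extreme ray carries up to $\Theta(\Delta^{2d})$ generators. For $d\ge2$, a generator can be up to $\Theta(\Delta^d)$ times as large as all generators on extreme rays.

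## 1 Introduction

A workshop orders screws and brackets through a broker, who picks the supplier afterwards. Suppliers sell only sealed packs. One offers packs with one bracket and three, four or five screws. Another offers packs with one bracket and three or five screws, and a pack of five brackets. The workshop therefore has to ask:

> Which orders can every supplier fill exactly?

Written as (screws, brackets), these orders are the sums of three basic ones: $(3,1)$, $(5,1)$ and, less obviously, $(40,13)$. We study how large and how numerous such basic orders can become.

### 1.1 Integer Cones

The orders that a supplier with packs $B$ can fill form the integer cone $int.cone(B)$, the set of non-negative integral combinations of $B$. For $B^{(1)},\dots,B^{(\ell)}\subseteq\{0,\dots,\Delta\}^d$, let $\hat B$ be the minimal set with

$$int.cone(\hat B)=\bigcap_{i=1}^{\ell} int.cone(B^{(i)}).\tag{1}$$

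Its elements are the *generators*. Those on extreme rays form the set $R(\hat B)$.

Jansen, Klein and Reuter [14] call an integer cone *regular* if it is the intersection of its real cone with its lattice. Cones generated by bases are regular, and intersection preserves regularity. They prove two properties of regular cones:

- Every extreme ray carries exactly one generator [14, Lemma 11].
- The generators satisfy $\|\hat B\|_\infty\le d\,\|R(\hat B)\|_\infty$ [14, Lemma 12].

From these they obtain $\|\hat B\|_\infty\le3^{O((d\Delta)^d)}$ for any number of bases [14, Lemma 15]. Their Lemma 16 extends this bound to arbitrary cones. They also observe that both properties fail without regularity.

We measure a cone by its *holes*, the points of $\mathbb Z^d$ that lie in the real cone but not in the integer cone. Its *hole dimension* is the least $k\ge0$ such that finitely many affine subspaces of dimension $k$ cover all holes. For instance, a basis with $|\det|>1$ has hole dimension $d$.

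Let $\mathrm{size}_{d,k}(\Delta)$ and $\mathrm{num}_{d,k}(\Delta)$ be the maxima of $\|\hat B\|_\infty$ and $|\hat B|$ over all intersections (1) of cones of hole dimension at most $k$. The cones need not be full-dimensional, and $k=d$ is no restriction. Let $D_k$ be the largest determinant of a $k\times k$ matrix with entries 0 and 1.

**Theorem 1.** *Fix $1\le k\le d$ and let $\Delta\to\infty$.*

1. $\ln \mathrm{size}_{d,k}(\Delta)=(D_k+o(1))\Delta^k$.
2. *If $k<d$, then* $\ln \mathrm{num}_{d,k}(\Delta)=(kD_k+o(1))\Delta^k$.
3. *If $d\ge2$, then* $(d-1-o(1))\Delta^d\le\ln \mathrm{num}_{d,d}(\Delta)\le((d-1)D_d+o(1))\Delta^d$.

*For $k=d$ the lower bounds are attained by bases.*

So the exponent of $\Delta$ is the hole dimension, whatever the dimension of the space. The two constants in part 3 agree for $d=2$. For $d\ge3$ we leave the constant in part 3 open.

The upper bounds need substitutes for the two properties of regular cones. We find these together with their exact cost.

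**Theorem 2.** *Fix $d$ and let $\Delta\to\infty$.*

1. *In every intersection (1), each extreme ray carries $O(\Delta^{2d})$ generators. Three cones suffice to put $(\frac1{24}-o(1))\Delta^{2d}$ generators on one extreme ray.*
2. *Every intersection (1) satisfies $\|\hat B\|_\infty\le O(\Delta^d)\,\|R(\hat B)\|_\infty$. For $d\ge2$, two cones suffice for a ratio of $(\frac12-o(1))\Delta^d$.*

For a single cone, both quantities are trivially at most $\Delta$.

### 1.2 Two-Stage Stochastic IPs

The workshop decides first, and the supplier reacts. This is the structure of a two-stage stochastic integer program (IP), whose constraints in standard form are

$$A^{(i)}x+B^{(i)}y^{(i)}=b^{(i)}\quad(i=1,\dots,n),\qquad x\in\mathbb Z^s_{\ge0},\quad y^{(i)}\in\mathbb Z_{\ge0}^t.\tag{2}$$

Each block has $r$ rows and integral entries of absolute value at most $\Delta$.

Klein [16] reduced the size of Graver elements of (2) to a lemma on multisets with equal sums. He also constructed Graver elements of size $2^{\Omega(\Delta^r)}$. The bound in his lemma was improved to $2^{O(d\Delta)^d}$ in [14] and by Cslovjecsek et al. [4]. Corollary 1 shows that it cannot be improved to $2^{(c\Delta)^d}$ for any absolute constant $c$.

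The hole dimension also governs the size of the smallest solution of (2).

**Theorem 3.** *Let $1\le k\le r$ and $\Delta\ge2$. If (2) is feasible and every $B^{(i)}$ has hole dimension at most $k$, then there is a solution with*

$$\|x\|_\infty\le 3^{(k\Delta)^k}\,(rs\Delta)^{O(rs)}\,(1+\|b\|_\infty).$$

*There are such feasible systems with $s=1$ and $\|b\|_\infty\le\Delta$ in which every solution has $x\ge\mathrm{lcm}(1,\dots,\Delta^k)-1$.*

### 1.3 Further Related Work

#### 1.3.1 Affine Semigroups

Integer cones are also called affine semigroups. Their holes were studied by Hemmecke, Takemura and Yoshida [12], and by Katthän [15], who decomposes them into families parallel to faces. Aliev and Henk [1] bound how deep inside a cone holes can lie. Upper bounds for intersections appear in work on semilinear sets [2], and Helly-type theorems appear in [6].

For bases, the upper bound in part 1 of Theorem 1 already follows from [14, Lemma 15] and the prime number theorem. The order $\Delta^d$ of the lower bound goes back to Klein's construction. To our knowledge, the matching constant, the upper bounds for $k<d$, the numbers of generators and Theorem 2 are new.

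#### 1.3.2 Block-Structured IPs

Cslovjecsek et al. [5] showed that an integer cone is polyhedral on each residue class of a suitable modulus. Ligthart [17] proved periodic convexity of value functions with a modulus of size $2^{O((\sqrt d\Delta)^d)}$, and records a lower bound of $2^{\Omega(\Delta^d)}$. His algorithm has no doubly exponential dependence on $s$, in contrast to that of [14].

The running time lower bound of [13] assumes the Exponential Time Hypothesis, for which a refutation has recently been claimed (see [7]). Our results use no complexity assumption.

## 2 Preliminaries

Throughout, $\Delta\ge2$ and $\mathbb N=\{0,1,\dots\}$. We identify a finite set of vectors with the matrix that has these columns. The norm $\|\cdot\|$ is the largest absolute entry. Write $\mathrm{lcm}[Q]=\mathrm{lcm}(1,\dots,Q)$.

**Lemma 1** (Hanson [11]; prime number theorem). *We have $\mathrm{lcm}[Q]\le3^Q$. Both $\ln\mathrm{lcm}[Q]$ and the sum of $\ln p$ over the primes $p\le Q$ are $(1+o(1))Q$.*

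The determinant is affine in each entry. Hence a $k\times k$ matrix with entries in $[0,\Delta]$ has absolute determinant at most $D_k\Delta^k$. The sequence $D_k$ is non-decreasing and begins $1,1,2,3,5$. If $k+1$ is a power of two, Hadamard matrices give $D_k=2^{-k}(k+1)^{(k+1)/2}$. We put $D_0=1$ and

$$L_k:=\mathrm{lcm}[D_k\Delta^k].$$

### 2.1 Cones and Rays

Let $cone(B)$ be the set of non-negative real combinations of $B$. An integral vector is *primitive* if its entries have greatest common divisor 1. The next lemma collects standard consequences of Carathéodory's theorem and Cramer's rule.

**Lemma 2** (see [18]). *Let $B\subset\mathbb Z^d$ with $\|B\|\le\Delta$.*

1. *For every $v\in cone(B)\cap\mathbb Z^d$ there is an integer $1\le\alpha\le(d\Delta)^d$ with $\alpha v\in int.cone(B)$.*
2. *The set $cone(B)$ is defined by inequalities $a^Tx\ge0$ with $a$ integral and $\|a\|\le(d\Delta)^d$.*
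3. *The primitive vectors on the extreme rays of a pointed intersection of such cones have norm at most $V:=(d(d\Delta)^d)^d$.*

### 2.2 Lattices

Let $\mathcal L(B)$ be the set of integral combinations of $B$.

**Lemma 3** (equidistribution of Hecke points [3, 10]). *Let $\Omega\subseteq SL_k(\mathbb R)$ be open and non-empty. There is $\rho>0$ such that, for all sufficiently large primes $p$, at least a fraction $\rho$ of the sublattices of index $p$ in $\mathbb Z^k$ have a basis in $p^{1/k}\Omega$.*

The cited theorem states that these sublattices, scaled by $p^{-1/k}$, equidistribute in $SL_k(\mathbb R)/SL_k(\mathbb Z)$. Lemma 3 applies it to the open image of $\Omega$. The case $k=1$ is trivial.

### 2.3 Integer Cones

The generators of a submonoid of $\mathbb N^d$ are its non-zero elements that are not a sum of two non-zero elements. If $B$ is a basis, then $int.cone(B)=cone(B)\cap\mathcal L(B)$ by uniqueness of coefficients. For $A\subset\mathbb N$ we abbreviate $int.cone(A)$ by $\langle A\rangle$.

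**Observation 1.** *If $\mathcal L(B)=\mathbb Z^d$, then $B$ has hole dimension at most $d-1$.*

*Proof.* Only finitely many integral points have the form $B\mu$ with $\mu\in[0,1)^B$. Choose $N\in\mathbb N$ such that each of them is an integral combination of $B$ with coefficients at least $-N$. Let $w=N\sum_{b\in B}b$. Rounding down coefficients shows that every integral point of $w+cone(B)$ lies in $int.cone(B)$.

A hole $x$ therefore satisfies $0\le a^Tx<a^Tw$ for one of the inequalities of Lemma 2. This confines the holes to finitely many hyperplanes. □

### 2.4 Graver Elements

Write $h\sqsubseteq z$ if $h_jz_j\ge0$ and $|h_j|\le|z_j|$ for all $j$. The *Graver elements* of a matrix are the $\sqsubseteq$-minimal non-zero integral vectors in its kernel.

**Lemma 4** (Eisenbrand, Hunkenschröder, Klein [8]). *Every Graver element of a matrix $M\in\mathbb Z^{d\times m}$ has $\ell_1$-norm at most $(2d\|M\|+1)^d$.*

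## 3 Intersections of Integer Cones

We first replace the two properties of regular cones and show that the replacements are tight. We then determine the size and number of generators, and finally return to two-stage stochastic IPs. We use the constants

$$\tau:=(2d^2\Delta+1)^d,\qquad \sigma:=\tau\,(d\Delta)^d.$$

For fixed $d$, they are $O(\Delta^d)$ and $O(\Delta^{2d})$, respectively.

### 3.1 Irregular Integer Cones

#### 3.1.1 Substitutes for Regularity

In a regular cone, one element can be subtracted from another whenever the difference stays in the real cone. In general a margin of $\tau$ suffices, however large the elements are. The proof adapts the proximity argument of Eisenbrand and Weismantel [9].

In the next two lemmas, $B\subset\mathbb Z^d$ may have negative entries, and $\|B\|\le\Delta$.

**Lemma 5.** *If $g,w\in int.cone(B)$ and $g-\tau w\in cone(B)$, then $g-w\in int.cone(B)$.*

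*Proof.* Write $g=By$ and $w=Bz$ with $y,z\in\mathbb N^B$. By Carathéodory's theorem, $g-\tau w=B\mu$ for some $\mu\ge0$ with at most $d$ non-zero entries. Put

$$y^0=\tau z+\lfloor\mu\rfloor,\qquad p=g-By^0.$$

Then $p=B(\mu-\lfloor\mu\rfloor)$ is integral and $\|p\|\le d\Delta$.

Among the integral $h\sqsubseteq y-y^0$ with $Bh=p$, choose one of least $\ell_1$-norm. Then $(h,1)$ is a Graver element of $(B\;\;{-p})$. Otherwise there would be a non-zero integral $h'\sqsubseteq h$ with $Bh'=0$, and $h-h'$ would be a better choice. Lemma 4 gives $\|h\|_1\le\tau-1$.

Let $y'=y^0+h$. Each entry of $y'$ lies between the corresponding entries of $y^0$ and $y$, so $y'\ge0$. If $z_b\ge1$, then $y'_b\ge\tau z_b-(\tau-1)\ge z_b$. Hence $y'-z\ge0$, and $B(y'-z)=g-w$. □

For $v\in cone(B)\cap\mathbb Z^d$, let

$$T_B(v)=\{m\in\mathbb N: mv\in int.cone(B)\}.$$

We call $\pi_B(v)=\gcd T_B(v)$ the *period* of $v$.

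**Lemma 6.** *Let $F$ be the smallest face of $cone(B)$ containing $v$. Let $j=\dim F$ and $\pi=\pi_B(v)$.*

1. *The set $T_B(v)$ contains every multiple of $\pi$ that is at least $\sigma$.*
2. *An integer $m$ satisfies $mv\in\mathcal L(B\cap F)$ if and only if $\pi\mid m$.*
3. *If $\pi>1$, then $j$ is at most the hole dimension of $B$, and $\pi$ divides a non-zero $j\times j$ minor of $B$.*

*Proof.* (1) Take $\alpha\in T_B(v)$ from Lemma 2. The residues of $T_B(v)$ modulo $\alpha$ form a subgroup, namely the multiples of $\pi$. If $m\in T_B(v)$ and $m\ge\tau\alpha$, then Lemma 5 gives $m-\alpha\in T_B(v)$. So each of these residue classes contains an element of $T_B(v)$ below $\tau\alpha\le\sigma$. Adding multiples of $\alpha$ gives the claim.

(2) A non-negative representation of a point of $F$ uses only $B\cap F$. Thus $mv\in\mathcal L(B\cap F)$ for all $m\in T_B(v)$, and hence for all multiples $m$ of $\pi$.

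Conversely, let $mv\in\mathcal L(B\cap F)$. Since $v$ lies in the relative interior of $F$, it is a combination of all of $B\cap F$ with positive rational coefficients. For a large multiple $N$ of their denominators, both $N$ and $N+m$ lie in $T_B(v)$. So $\pi\mid m$.

(3) By part 2, $v\notin\mathcal L(B\cap F)$. Hence all points of $v+int.cone(B\cap F)$ are holes. They contain an affine copy of $\mathbb N^j$, which finitely many subspaces of dimension less than $j$ cannot cover.

Now take $j$ independent vectors of $B\cap F$ and a non-zero $j\times j$ minor $\delta$ of them. Cramer's rule gives $\delta v\in\mathcal L(B\cap F)$, so $\pi\mid\delta$. □

We return to the setting of (1). Let $S$ be the intersection of the integer cones and $C$ the intersection of the real cones. For non-zero $v\in C\cap\mathbb Z^d$, let $\pi(v)$ be the least common multiple of the periods $\pi_{B^{(i)}}(v)$.

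The set $T(v)=\{m\in\mathbb N:mv\in S\}$ consists of multiples of $\pi(v)$. By Lemma 6 it contains all those that are at least $\sigma$. Its least positive element $m(v)$ therefore satisfies

$$m(v)\le\sigma\,\pi(v).\tag{3}$$

In particular, $cone(\hat B)=C$.

**Lemma 7.** *Every extreme ray of $C$ carries at most $\sigma$ generators.*

*Proof.* Let $v$ be the primitive vector of the ray. The generators on the ray correspond to those of $T(v)$. These are multiples of $\pi(v)$ and pairwise incongruent modulo $m(v)$. Their number is at most $m(v)/\pi(v)\le\sigma$. □

**Lemma 8.** *Suppose that every $B^{(i)}$ has hole dimension at most $k$. Write a generator as $g=\sum_j\mu_jv_j$, where the $v_j$ are linearly independent primitive vectors on extreme rays of $C$ and $\mu_1\ge\mu_2\ge\dots>0$. Then*

$$\mu_j<\tau\,m(v_j)\ \text{ for all }j,\qquad \mu_j<\tau\sigma\ \text{ for }j>k.$$

*In particular, $\|\hat B\|\le d\tau\,\|R(\hat B)\|$.*

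*Proof.* Such a representation exists by Carathéodory's theorem. No non-zero $w\in S$ satisfies $g-\tau w\in C$. Otherwise Lemma 5, applied to each cone, would give $g-w\in S$. As $\tau>1$, this vector would be non-zero, and $g$ would decompose.

Taking $w=m(v_j)v_j$ proves the first inequality. Since these vectors belong to $R(\hat B)$, the last assertion follows too.

If there are more than $k$ terms, let $v=v_1+\dots+v_{k+1}$. A face of $cone(B^{(i)})$ containing $v$ contains all these summands, so its dimension exceeds $k$. Lemma 6 gives $\pi(v)=1$ and $\sigma v\in S$. Taking $w=\sigma v$ shows that $\mu_{k+1}<\tau\sigma$. □

#### 3.1.2 The Substitutes Are Tight

Our examples embed submonoids of $\mathbb N$ with generators up to $\Delta^d$ into cones with entries up to $\Delta$. The construction is a non-negative variant of the digit encodings in [16] and [14, Example 2]. Define

$$\kappa_i=\Delta e_i+e_{i+1}\quad(1\le i<d),\qquad f(x)=\sum_{i=1}^d(-1)^{d-i}\Delta^{i-1}x_i.$$

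The vectors $e_1,\kappa_1,\dots,\kappa_{d-1}$ form a basis of the lattice $\mathbb Z^d$. Moreover, $f(e_1)=\pm1$ and $f(\kappa_i)=0$. So $f$ maps $\mathbb Z^d$ onto $\mathbb Z$ with kernel $\mathcal L(\kappa_1,\dots,\kappa_{d-1})$.

Every $x\in\mathbb R^d$ can be written uniquely as $x=\sum_{i<d}\xi_i(x)\kappa_i+\Delta^{1-d}f(x)e_d$. With $\xi_0=0$, this means

$$x_i=\Delta\xi_i+\xi_{i-1}\quad(i<d),\qquad x_d=\xi_{d-1}+\Delta^{1-d}f(x).\tag{4}$$

For $1\le a\le\Delta^d$, let $u(a)$ be the unique integral vector with $f(u(a))=a$ and all $\xi_i\in[0,1)$. By (4), its entries lie in $[0,\Delta+1)$ and hence in $\{0,\dots,\Delta\}$. For $A\subseteq\{1,\dots,\Delta^d\}$, put

$$S[A]=int.cone\big(\{\kappa_1,\dots,\kappa_{d-1}\}\cup\{u(a):a\in A\}\big).$$

Finally, define the convex cone

$$K=\{x: f(x)\ge0\text{ and }\xi_i(x)\ge2\Delta^{-d}f(x)\text{ for }1\le i<d\}.$$

**Lemma 9.** *Let $x\in\mathbb Z^d$.*

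1. *If $x\in S[A]$, then $f(x)\in\langle A\rangle$.*
2. *If $f(x)$ is a sum of $m$ elements of $A$ and $\xi_i(x)\ge\max(m-1,0)$ for $1\le i<d$, then $x\in S[A]$.*
3. *If $x\in K$ and $\min A\ge\Delta^d/2$, then $x\in S[A]$ if and only if $f(x)\in\langle A\rangle$.*

*Proof.* Part 1 is immediate. For part 2, let $f(x)=a_1+\dots+a_m$. Then $x-\sum_ju(a_j)=\sum_in_i\kappa_i$ with integers $n_i$. If $m\ge1$, then $n_i>\xi_i(x)-m\ge-1$. If $m=0$, then $n_i=\xi_i(x)$. In both cases $n_i\ge0$.

Part 3 follows because there $m\le2\Delta^{-d}f(x)\le\xi_i(x)$. □

**Lemma 10.** *There is an intersection of three cones with at least $(\frac1{24}-o(1))\Delta^{2d}$ generators on one extreme ray.*

*Proof.* By (4), $\xi_i(e_1)=\pm\Delta^{-i}$. The vector $u(1)$ differs from $\pm e_1$ by an integral combination of the $\kappa_i$. Hence $\xi_i(u(1))$ is $\Delta^{-i}$ or $1-\Delta^{-i}$, and so at least $2\Delta^{-d}$. This shows $S[\{1\}]\subseteq K$.

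Let $a=\Delta^d-3$, with $\Delta$ large. By Lemma 9,

$$S[\{1\}]\cap S[\{a,a+1\}]\cap S[\{a+2,a+3\}]=\Big\{\sum_in_i\kappa_i+m\,u(1): n_i\in\mathbb N,\ m\in T\Big\},$$

where $T=\langle a,a+1\rangle\cap\langle a+2,a+3\rangle$. The vector $u(1)$ spans an extreme ray, so it remains to count the generators of $T$.

The first monoid is the union of the integer intervals $I_i=[ia,\,ia+i]$. The second is the union of the integer intervals $J_j=[ja+2j,\,ja+3j]$. If $I_i$ meets $J_j$ and $j\ge1$, then $i>j$ and $ia\le ja+3j$. This forces $j\ge a/3$. So the positive elements of $T$ are at least $a(a+2)/3$, and those below $2a(a+2)/3$ are generators.

For $a/3\le j\le a/2$, we have $I_{j+1}\cap J_j=[ja+a,\,ja+3j]$. These intervals are pairwise disjoint. Their elements are at most $a(a+3)/2<2a(a+2)/3$. Together they contain

$$\sum_{a/3\le j\le a/2}(3j-a+1)=\frac{a^2}{24}+O(a)$$

generators. □

**Lemma 11.** *For $d\ge2$ there is an intersection of two cones with $\|R(\hat B)\|=\Delta$ and $\|\hat B\|\ge(\frac12-o(1))\Delta^{d+1}$.*

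*Proof.* Let $\Delta\ge3$, and let $a$ be the largest odd number not exceeding $\Delta^d$. Put

$$S=S[\{1,2\}]\cap S[\{2,a\}],\qquad w=u(2).$$

By (4), $w_d=1$. Hence $w$ is primitive, $\xi_{d-1}(w)=1-2\Delta^{1-d}$, and $w_{d-1}\ge\Delta-2$.

We have $2u(1)-w=\sum_i\varepsilon_i\kappa_i$ with integers $\varepsilon_i=2\xi_i(u(1))-\xi_i(w)\in\{0,1\}$. So $u(1)$, and with it $S$, lies in $C=cone(\kappa_1,\dots,\kappa_{d-1},w)$. The $d$ independent vectors spanning $C$ are primitive and belong to $S$. They therefore form $R(\hat B)$, and $\|R(\hat B)\|=\Delta$.

Now consider

$$g=u(1)+\frac{a-1}2\,w=\frac a2\,w+\frac12\sum_i\varepsilon_i\kappa_i.$$

Clearly $g\in S[\{1,2\}]$. Since $f(g)=a$ and all $\xi_i(g)\ge0$, Lemma 9 with $m=1$ gives $g\in S[\{2,a\}]$.

Suppose $g=g'+g''$ with $g',g''\in S$. The least odd element of $\langle2,a\rangle$ is $a$, so we may assume $f(g'')=0$. Then $g''=\sum_in_i\kappa_i$ with $n_i\in\mathbb N$. From $g'\in C$ we get $n_i\le\varepsilon_i/2<1$, so $g''=0$.

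Thus $g$ is a generator, and $\|g\|\ge a(\Delta-2)/2$. □

For $d=2$ and $\Delta=5$, this is the workshop example, with $g=(40,13)$. Lemmas 7, 8, 10 and 11 prove Theorem 2.

### 3.2 The Size and Number of Generators

We begin with upper bounds that hold for all $d$ and $\Delta$.

**Lemma 12.** *If every $B^{(i)}$ in (1) has hole dimension at most $k$, where $0\le k\le d$, then*

$$\|\hat B\|\le L_k\,(d\Delta)^{O(d^2)},\qquad|\hat B|\le L_k^{\,k}\,(d\Delta)^{O(d^4)}.$$

*Without any assumption on the holes, $|\hat B|\le L_d^{\,d-1}L_{d-1}\,(d\Delta)^{O(d^4)}$.*

*Proof.* By Lemma 6, each period $\pi_{B^{(i)}}(v)$ is at most $D_k\Delta^k$. Hence $\pi(v)$ divides $L_k$.

Take the representation from Lemma 8 and round down its first $k$ coefficients, adding zero terms if there are fewer than $k$. By (3) and Lemma 2, every generator has the form

$$g=\sum_{j\le k}m_jv_j+p,\qquad 0\le m_j<\tau\sigma L_k,\quad\|v_j\|\le V,\quad\|p\|\le d\tau\sigma V,$$

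with all data integral. Since $\tau\sigma V=(d\Delta)^{O(d^2)}$, this gives the norm bound. Counting the possible data gives the second bound.

For the last bound, let $k=d$ and fix all data except $m_1$. Two generators with these data differ by a vector $mv_1$ that lies in every $\mathcal L(B^{(i)})$.

Let $\pi'$ be the least common multiple of the periods of $v_1$ in those cones that contain it in their interior in $\mathbb R^d$. Part 2 of Lemma 6 gives $\pi'\mid m$. By part 3, the remaining periods divide $L_{d-1}$, so $\pi(v_1)\le\pi'L_{d-1}$. As $m_1<\tau\sigma\pi(v_1)$, at most $\tau\sigma L_{d-1}$ values of $m_1$ occur. □

In particular, for fixed $d$, cones with finitely many holes yield only generators of polynomial size. At the other end, bases can yield exponentially many generators.

**Lemma 13.** *For fixed $d\ge2$ and $\Delta\ge5$, there is an intersection of cones generated by bases that has at least $\mathrm{lcm}[\Delta^d]^{\,d-1}/\Delta^{O(1)}$ generators.*

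*Proof.* Let $w_d=(3,\dots,3,1)^T$ and $w_j=w_d+e_j$ for $j<d$. For each of these vectors, (4) gives $2/\Delta\le\xi_i\le4/\Delta$ for $1\le i<d$, by induction on $i$. It then gives $0<f(w_j)<\Delta^{d-1}$. So $W=(w_1,\dots,w_d)$ is a basis contained in $K$.

Intersect $int.cone(W)$ with all $S[\{q\}]$ for $\Delta^d/2\le q\le\Delta^d$. Each of these cones is generated by a basis. Every positive integer up to $\Delta^d$ has a multiple in this range, so the $q$ have least common multiple $L=\mathrm{lcm}[\Delta^d]$. By Lemma 9, the intersection is

$$S=\{x\in int.cone(W):L\mid f(x)\}.$$

Since $f$ is positive on $S\setminus\{0\}$, every $x\in S$ with $f(x)=L$ is a generator.

Let $N=\mathrm{lcm}(f(w_1),\dots,f(w_d))$. Then $N\le\Delta^{d^2}$ and $N\mid L$. Each $z\in\mathbb N^d$ with $\sum_jz_j=L/N$ gives a different generator $\sum_jz_j\frac{N}{f(w_j)}w_j$. There are at least $(L/N)^{d-1}/(d-1)!$ such $z$. □

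The digit encoding reaches determinants up to $\Delta^d$. To obtain the constant $D_k$, we use Lemma 3.

**Lemma 14.** *Fix $k\ge1$ and $0<\delta<D_k$. There is a non-singular $W\in\mathbb N^{k\times k}$ such that, for all large $\Delta$, there are bases $B^{(1)},\dots,B^{(\ell)}\in\{0,\dots,\Delta\}^{k\times k}$ and an integer $\Pi$ with*

$$cone(W)\subseteq cone(B^{(i)})\ \text{ for all }i,\qquad\bigcap_i\mathcal L(B^{(i)})=\Pi\,\mathbb Z^k,\qquad\ln\Pi=(\delta+o(1))\Delta^k.$$

*Proof.* Perturb and scale down a 0/1 matrix of determinant $D_k$ to obtain a real matrix $M$ with entries in $(0,1)$ and determinant $\delta$. Let $W$ consist of $k$ independent integral vectors in the interior of $cone(M)$.

Let $\Omega$ be the set of $X\in SL_k(\mathbb R)$ for which $\delta^{1/k}X$ has entries in $(0,1)$ and $X^{-1}W$ has positive entries. This set is open and contains $\delta^{-1/k}M$. Take $\rho$ from Lemma 3, and choose $p_0>1/\rho$ such that its conclusion holds for all primes $p\ge p_0$.

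For every prime $p_0\le p\le\delta\Delta^k$, take all integral matrices in $p^{1/k}\Omega$. Their entries lie in $(0,\Delta)$, and their cones contain $cone(W)$. Their lattices have index $p$ and hence contain $p\mathbb Z^k$.

An integral vector outside $p\mathbb Z^k$ lies in a fraction

$$\frac{p^{k-1}-1}{p^k-1}<\frac1p<\rho$$

of all sublattices of index $p$. So one of our lattices misses it. The lattices chosen for $p$ therefore intersect in exactly $p\mathbb Z^k$. Let $\Pi$ be the product of the primes used and apply Lemma 1. □

**Proof of Theorem 1.** All upper bounds follow from Lemma 12, because $\ln L_k=(D_k+o(1))\Delta^k$. Lemma 13 gives the lower bound in part 3.

For the remaining lower bounds, take the bases of Lemma 14. Appending zero coordinates changes neither the hole dimension nor the generators, so we may work in any dimension up to $d$.

For part 1, the intersection $S_0$ of these integer cones lies in $\Pi\,\mathbb N^k$ and contains the columns of $\Pi W$. So it has a generator of norm at least $\Pi$. The cones have dimension $k$, and hence hole dimension at most $k$.

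For part 2, let $\Delta\ge2k$ and work in dimension $k+1$. Let $\tilde S$ be the intersection of the integer cones of

$$\tilde B^{(0)}=\{e_1,\dots,e_k\}\cup\{h\,e_{k+1}:k\le h<2k\}$$

and

$$\tilde B^{(i)}=\big(B^{(i)}\times\{0\}\big)\cup\big(\{0,\dots,\Delta\}^k\times\{1\}\big),\qquad i=1,\dots,\ell.$$

Each of these sets generates the lattice $\mathbb Z^{k+1}$. By Observation 1, each has hole dimension at most $k$. The last coordinate of an element of $\tilde S$ is 0 or at least $k$. The elements with last coordinate 0 form $S_0\times\{0\}$.

*Claim:* If $x\in cone(W)\cap\mathbb Z^k$ and $\|x\|<\Pi$, then $(x,k)$ is a generator of $\tilde S$.

*Proof of the claim:* For $i\ge1$, write $x=B^{(i)}\mu$ with $\mu\ge0$. The remainder $x-B^{(i)}\lfloor\mu\rfloor$ lies in $\{0,\dots,k\Delta\}^k$, so it is a sum of $k$ vectors of $\{0,\dots,\Delta\}^k$. Hence $(x,k)\in int.cone(\tilde B^{(i)})$. The same is clear for $i=0$.

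In any decomposition of $(x,k)$ into two elements of $\tilde S$, one summand has last coordinate 0. Its other entries are multiples of $\Pi$ between 0 and $\|x\|$, so it vanishes. ◁

The claim applies to all $x=Wz$ with integers $0\le z_j<\Pi/(k\|W\|)$. This gives at least $(\Pi/(k\|W\|))^k$ generators, where $W$ does not depend on $\Delta$. Letting $\delta$ tend to $D_k$ completes both parts. □

**Remark 1.** For $k<d$, size and number remain $\exp(\Theta(\Delta^k))$ if every cone must generate the whole lattice $\mathbb Z^d$. For $d=k+1$, the sets $\tilde B^{(i)}$ already do.

For $d>k+1$, append zeros to each $\tilde B^{(i)}$. Then add all vectors $(p,e)$, where $e$ is a unit vector of $\mathbb Z^{d-k-1}$ and $p$ is an integral point of $cone(\tilde B^{(i)})$ with $\|p\|\le(k+1)\Delta$. By Carathéodory's theorem and rounding, this creates no new holes. The old intersection is a face of the new one and keeps its generators. The entries grow by a factor of at most $k+1$.

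### 3.3 Consequences for Two-Stage Stochastic IPs

Klein's lemma, in the form of [14, Lemma 16], concerns multisets in $\{0,\dots,\Delta\}^d$ with equal sums. It provides non-empty submultisets with equal sums and at most $3^{O((d\Delta)^d)}$ elements each.

**Corollary 1.** *For fixed $d$ and $\Delta\to\infty$, these submultisets may need $\exp((D_d-o(1))\Delta^d)$ elements. Hence no bound of the form $2^{(c\Delta)^d}$ with an absolute constant $c$ is valid.*

*Proof.* Apply Lemma 14 with $k=d$. Write a non-zero point of the intersection as a sum of columns of $B^{(i)}$, for each $i$. A common sum of non-empty submultisets is a non-zero point of $\Pi\mathbb Z^d$, so it needs at least $\Pi/\Delta$ summands. Now let $\delta$ tend to $D_d$. The second statement follows because $D_d^{1/d}$ is unbounded. □

It remains to prove the bound on smallest solutions from Section 1.2.

**Proof of Theorem 3.** We use $\tau$ and $\sigma$ with $d=r$. Consider the polyhedron

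$$P=\{x\in\mathbb R^s_{\ge0}:b^{(i)}-A^{(i)}x\in cone(B^{(i)})\text{ for all }i\}.$$

By Lemma 2, it is defined by integral inequalities whose coefficients are at most $(r\Delta)^{r+1}$ and whose right-hand sides are at most $r(r\Delta)^r\|b\|$ in absolute value. Cramer's rule gives a number $U=(rs\Delta)^{O(rs)}$ with two properties. The vertices of $P$ have norm at most $U(1+\|b\|)$, and the primitive vectors on extreme rays of its recession cone have norm at most $U$.

Take a solution of (2) with $\|x\|_1$ minimal. Write $x=x^0+\sum_j\mu_jv_j$ with $\mu_j\ge0$, where $x^0$ is a convex combination of vertices and the $v_j$ are at most $s$ of these primitive vectors.

Each vector $-A^{(i)}v_j$ lies in $cone(B^{(i)})$. By Lemma 6, its period is at most $(k\Delta)^k$. With $m=\sigma\cdot\mathrm{lcm}[(k\Delta)^k]$, the same lemma gives $-mA^{(i)}v_j\in int.cone(B^{(i)})$ for all $i$ and $j$.

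Suppose that $\mu_j\ge\tau m$ for some $j$. Then $x-\tau mv_j\in P$. Apply Lemma 5 to

$$g=b^{(i)}-A^{(i)}x,\qquad w=-mA^{(i)}v_j.$$

It gives $b^{(i)}-A^{(i)}(x-mv_j)\in int.cone(B^{(i)})$ for every $i$. So $x-mv_j$ extends to a solution. Since $v_j\ge0$ is non-zero, this contradicts minimality. Therefore

$$\|x\|\le U(1+\|b\|)+s\tau mU,$$

and Lemma 1 yields the stated bound.

The example is a variant of Klein's [16]. Use the construction of Section 3.1.2 in dimension $k$, padded with zero rows. For every integer $\Delta^k/2\le q\le\Delta^k$, take the block

$$-u(1)\,x+\big(\kappa_1,\dots,\kappa_{k-1},u(q)\big)\,y^{(q)}=u(1).$$

Its cone has dimension $k$, and hence hole dimension at most $k$. Since $u(1)\in K$, Lemma 9 shows that the block is solvable exactly when $q\mid x+1$. The least feasible $x$ is therefore $\mathrm{lcm}[\Delta^k]-1$. □
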